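# DR-Submodular Maximization over Convex Sets with a Largest Element: The Optimal Ratio with Stochastic Biased Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal approximation ratio for non-monotone DR-submodular maximization over convex sets with a largest element. The ratio is $(2-m)/4$, where $m$ is the smallest $\ell_\infty$-norm of a feasible point. Chen, Sun, Yang, Zhang and Zhao introduced this constraint class, gave the ratio $(1-m)/e$, and left its hardness open. When the origin is feasible, our result raises their $1/e$ to $1/2$. For each fixed $m$, our algorithm needs $O(\epsilon^{-2})$ stochastic biased gradients, rather than $O(\epsilon^{-3})$, to reach additive error $\epsilon$ plus a term linear in the bias. It requires no smoothness. Conversely, every better ratio requires exponentially many classical or quantum queries, even on polytopes closed under coordinatewise maximum. We also obtain the optimal ratio with zero-order algorithms, and approach it in $O(d\log(1/\epsilon))$ iterations with exact oracles.

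## 1 Introduction

The approximability of non-negative DR-submodular maximization depends on the shape of the feasible set $\mathcal C\subseteq[0,1]^d$. Monotone functions admit the tight ratio $1-e^{-1}$ (Bian et al., 2017). For non-monotone functions on general convex sets, Du (2022) obtained $(1-m)/4$, where $m=\min_{\mathbf x\in\mathcal C}\|\mathbf x\|_\infty$, and Mualem & Feldman (2023) proved this optimal. For down-closed sets, the ratio rose from $0.401$ (Buchbinder & Feldman, 2024) to $4/9$ (Aggarwal & Lu, 2026) and $2\sqrt3-3$ (Aggarwal & Du, 2026). Chen et al. (2026b) then characterized the exact threshold $\chi$.

Theorem 1 of Chen et al. (2026a) treats these three settings with stochastic biased gradients, together with a fourth: convex sets with a largest element. This is the only one of the four whose threshold has remained unknown. Their ratio for it is $(1-m)/e$. They write the numerator as $\|\mathbf 1-\mathbf x(0)\|_\infty$, but their derivation gives $1-\|\mathbf x(0)\|_\infty$. The derivation also uses $\mathbf x\vee\mathbf x^*\in\mathcal C$. This holds for *join-closed* sets, those closed under coordinatewise maximum, but it does not follow from having a largest element: consider $\mathrm{conv}\{(1,0,0),(0,1,0),(1,1,1)\}$.

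Two further bounds follow by reflecting the largest element to the origin. Du's algorithm then gives $1/4$ on the whole class. In the special case of up-closed sets, the stronger down-closed results apply. Those algorithms return nonlinear images of feasible points, which need not be feasible in a general set with a largest element.

Table 1: Non-monotone DR-submodular maximization over convex sets with a largest element

| Result | Constraint | General $m$ | $m=0$ | $m=1$ |
|---|---|---|---|---|
| Du (2022), after reflection | largest element | $1/4$ | $1/4$ | $1/4$ |
| Chen et al. (2026a) | join-closed | $(1-m)/e$ | $1/e$ | $0$ |
| **Algorithm, Thm. 1** | largest element | $(2-m)/4$ | $1/2$ | $1/4$ |
| **Hardness, Thm. 2** | join-closed | $(2-m)/4$ | $1/2$ | $1/4$ |

The closest technique is Lemma 4.1 of Aggarwal & Lu (2026). It is a double-greedy comparison, in the line of Buchbinder et al. (2015), which processes coordinates in increasing order of $x_i(1-x_i)$ and ends at $x_i/(\mu+x_i)$ for a parameter $\mu$. We use their ordering and their balance equations. We also use the reduction from such comparisons to online linear optimization, due to Pedramfar & Aggarwal (2024). Our additions are a third point that trails the two double-greedy points and a closing step that lets those two points stop before they meet. The resulting comparison holds on a whole band of outputs, and the band contains a convex combination of feasible points.

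**Contribution.** Our results are the following.

- We achieve the ratio $(2-m)/4$ on every convex set with a largest element, using stochastic biased gradients. It exceeds both earlier ratios in Table 1 for every $m<1$.
- We prove matching exponential query lower bounds for classical and quantum algorithms. They show that join-closed sets have the same threshold.
- We give classical and quantum zero-order algorithms with this ratio, and a deterministic algorithm whose query count is logarithmic in $1/\epsilon$.

**Organization.** Section 2 fixes the model. Section 3 develops the potential function, the algorithm and the hardness result. Section 4 treats other oracles, and Section 5 concludes. The appendices contain the remaining proofs.

## 2 Preliminary

This section gives the setting and three standard inequalities, which are proved in Appendix A.

**DR-submodular Functions.** Vector inequalities are coordinatewise, and $\odot$ is the coordinatewise product. A $C^1$ function $F:[0,1]^d\to\mathbb R$ is DR-submodular if $\mathbf a\le\mathbf b$ implies $\nabla F(\mathbf a)\ge\nabla F(\mathbf b)$. For $C^2$ functions, this means that every Hessian entry is non-positive.

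**Lemma 1.** *Let $F$ be non-negative and DR-submodular, and let all points below lie in $[0,1]^d$.*

1. *If $\mathbf a\le\mathbf b$, then $F$ is concave on the segment joining them, and*
$$\langle\nabla F(\mathbf b),\mathbf b-\mathbf a\rangle\le F(\mathbf b)-F(\mathbf a)\le\langle\nabla F(\mathbf a),\mathbf b-\mathbf a\rangle .$$
2. *$F(\mathbf u+\mathbf o\odot(\mathbf 1-\mathbf u))\ge(1-\|\mathbf u\|_\infty)F(\mathbf o)$.*
3. *$F((1-\epsilon)\mathbf o+\epsilon\mathbf z)\ge(1-\epsilon)^2F(\mathbf o)$ for $\epsilon\in[0,1]$.*

**Problem Setting.** We maximize a non-negative DR-submodular $F$ over a compact convex set $\mathcal C\subseteq[0,1]^d$, and $\mathbf x^*$ is a maximizer. We are given a point $\mathbf x_{large}\in\mathcal C$ that dominates every point of $\mathcal C$, and a point $\mathbf x_0\in\mathcal C$ of minimum norm $m=\|\mathbf x_0\|_\infty$. We write $D=\max_{\mathbf x,\mathbf y\in\mathcal C}\|\mathbf x-\mathbf y\|_2^2$ and assume $\|\nabla F\|_2\le L_0$ on the cube.

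The objective may be queried anywhere in the cube. Our main algorithm accesses $\mathcal C$ through the Euclidean projection $\Pi_{\mathcal C}$, whereas Chen et al. (2026a) use linear optimization.

**Gradient Setting.** A query at $\mathbf x$ returns $\mathbf g(\mathbf x)=\nabla F(\mathbf x)+\mathbf b+\mathbf n$. Conditionally on the history and the query, the bias $\mathbf b$ is fixed and the noise $\mathbf n$ has mean zero.

**Assumption 1** (Bounded bias and noise)**.** *Under this conditioning, $\|\mathbf b\|_2\le\eta$ and $\mathbb E\|\mathbf n\|_2^2\le\sigma^2$.*

Section 4.1 covers oracles whose error is bounded only in first moment.

## 3 Potential-Based Framework with Stochastic Biased Gradients

We first bound the value of an arbitrary point by a multiple of the value of our output plus a linear term. Gradient ascent then makes the linear term small on average. The scalar calculations and the hardness proof are in Appendix B.

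### 3.1 Potential Function with Three Moving Points

Define
$$k=\frac1{2-m},\qquad p=1-k=(1-m)k,\qquad r=\frac{p^2}{k}=(1-m)p,\qquad \delta=\frac{3m^2}{16},$$
$$\lambda=\frac{1/4+(k-p)p^2}{2k^2},\qquad \mu=\frac1{4\lambda},\qquad \nu=\frac{(k-p)(p+\lambda)^2}{\lambda},\qquad S=1+\lambda+\mu+\nu .$$
The target ratio is $1/(4k)$. Let $K=\lceil 3/m^2\rceil$ if $m>0$ and $K=0$ if $m=0$, and put
$$\kappa=2\min\{d,K\}+3 .$$
For fixed $m$, the number $\kappa$ is bounded independently of $d$.

**Definition 1** (Schedule)**.** *Fix $x\in[0,1]$. A move of level $\ell$ replaces a triple $(z,u,v)$ by $(z+\Delta z,\,u+\Delta u,\,v-\Delta v)$, where $\Delta z,\Delta u,\Delta v\ge0$ and*
$$\mu\,\Delta z=x\,\Delta v,\qquad \ell\,\Delta v=(1-x)\,\Delta u. \tag{1}$$
*For $\ell\in[0,\lambda]$, a schedule for $(x,\ell)$ starts from a triple with $0\le z\le u\le\delta$ and $v=1$. It makes a move of level $\ell$ and then a move of level $\lambda$, either of which may be zero. It keeps $z\le u\le v$ and ends with*
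$$(x+\lambda)(v-u)\le\nu u. \tag{2}$$
*Its output is the final value of $(\mu z+(S-\mu)u)/S$.*

**Lemma 2.** *We have $S=4k(1-\delta)$. Each $x\in[0,1]$ has a level $\ell(x)$ such that every $y$ with*
$$\frac{x+r}{2}\le y\le\frac{x+p}{2} \tag{3}$$
*is the output of a schedule for $(x,\ell(x))$. The function $\ell(\cdot)$ takes at most $K$ values other than $\lambda$.*

Appendix B.1 gives these schedules explicitly. We now run one in each coordinate.

**Lemma 3.** *Let $\mathbf x,\mathbf y\in[0,1]^d$ satisfy (3) in every coordinate. There are at most $\kappa$ affine paths $\boldsymbol\gamma_s:[0,1]\to[0,1]^d$ and weights $\mathbf w_s\ge\mathbf 0$ with $\sum_s\mathbf w_s\le2\cdot\mathbf 1$, depending only on $\mathbf x,\mathbf y,m$, with the following property. For every non-negative DR-submodular $G$ and every $\mathbf o\in[0,1]^d$,*
$$G(\mathbf o)\le 4k\,G(\mathbf y)+\Big\langle\sum_s\mathbf w_s\odot\int_0^1\nabla G(\boldsymbol\gamma_s(t))\,dt,\ \mathbf o-\mathbf x\Big\rangle. \tag{4}$$

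*Proof.* In coordinate $i$, take a schedule for $(x_i,\ell(x_i))$ with output $y_i$. If both its moves have level $\lambda$, add them into one move. Group the moves of all coordinates by level, and execute the groups in increasing order of level. There are at most $\min\{d,K\}+1$ such stages, and the last has level $\lambda$.

Within a stage, the moves run simultaneously at constant speed for $t\in[0,1]$. This produces vectors $\mathbf 0\le\mathbf z\le\mathbf u\le\mathbf v\le\mathbf 1$. With $\ell$ the current level, define the potential
$$P=G(\mathbf a)+\mu G(\mathbf z)+\ell\,G(\mathbf v),\qquad \mathbf a=\mathbf u+\mathbf o\odot(\mathbf v-\mathbf u).$$

Initially $P\ge(1-\delta)G(\mathbf o)$, by Lemma 1(2). Raising $\ell$ between stages cannot decrease $P$, because $G\ge0$. During a stage, $\dot{\mathbf a}=(\mathbf 1-\mathbf o)\odot\Delta\mathbf u-\mathbf o\odot\Delta\mathbf v$ and $\nabla G(\mathbf v)\le\nabla G(\mathbf a)\le\nabla G(\mathbf z)$. Using (1), we get
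$$\begin{aligned}
\dot P&\ge\langle\nabla G(\mathbf v),(\mathbf 1-\mathbf o)\odot\Delta\mathbf u-\ell\,\Delta\mathbf v\rangle+\langle\nabla G(\mathbf z),\mu\,\Delta\mathbf z-\mathbf o\odot\Delta\mathbf v\rangle\\
&=-\langle\Delta\mathbf u\odot\nabla G(\mathbf v)+\Delta\mathbf v\odot\nabla G(\mathbf z),\ \mathbf o-\mathbf x\rangle .
\end{aligned}$$
Let $\boldsymbol\psi_0$ be the sum over the stages of $\int_0^1[\Delta\mathbf u\odot\nabla G(\mathbf v)+\Delta\mathbf v\odot\nabla G(\mathbf z)]\,dt$. From now on, $\mathbf z,\mathbf u,\mathbf v,\mathbf a$ denote final positions. Integration gives
$$(1-\delta)G(\mathbf o)\le G(\mathbf a)+\mu G(\mathbf z)+\lambda G(\mathbf v)+\langle\boldsymbol\psi_0,\mathbf o-\mathbf x\rangle. \tag{5}$$

We next close the gap between $\mathbf u$ and $\mathbf v$. By (2), we can write $(\mathbf x+\lambda\mathbf 1)\odot(\mathbf v-\mathbf u)=\nu\boldsymbol\omega$ with $\mathbf 0\le\boldsymbol\omega\le\mathbf u$. Lemma 1(1) gives
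$$\langle\nabla G(\mathbf u),\boldsymbol\omega\rangle\le G(\mathbf u)-G(\mathbf u-\boldsymbol\omega)\le G(\mathbf u).$$
Applying Lemma 1(1) also to $\mathbf u\le\mathbf a$ and to $\mathbf u\le\mathbf v$, we obtain
$$\begin{aligned}
G(\mathbf a)+\lambda G(\mathbf v)&\le(1+\lambda)G(\mathbf u)+\langle\nabla G(\mathbf u),(\mathbf o+\lambda\mathbf 1)\odot(\mathbf v-\mathbf u)\rangle\\
&\le(S-\mu)G(\mathbf u)+\langle(\mathbf v-\mathbf u)\odot\nabla G(\mathbf u),\mathbf o-\mathbf x\rangle .
\end{aligned}$$
Since $\mathbf z\le\mathbf u$, concavity gives $\mu G(\mathbf z)+(S-\mu)G(\mathbf u)\le S\,G(\mathbf y)$. Substituting both bounds into (5) yields
$$(1-\delta)G(\mathbf o)\le S\,G(\mathbf y)+\langle\boldsymbol\psi_0+(\mathbf v-\mathbf u)\odot\nabla G(\mathbf u),\ \mathbf o-\mathbf x\rangle .$$

The linear term uses two paths per stage and the constant path $\mathbf u$, so at most $\kappa$ paths. In coordinate $i$, its weights add up to $\sum\Delta u_i+\sum\Delta v_i+v_i-u_i\le1$. Dividing by $1-\delta\ge13/16$ and using $S=4k(1-\delta)$ proves (4). $\square$

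### 3.2 DR-submodular Maximization with a Largest Element

Define the feasible point $\mathbf c=p\,\mathbf x_0+k\,\mathbf x_{large}$. For $\mathbf x\in\mathcal C$, our output is the midpoint $(\mathbf x+\mathbf c)/2$, which is feasible by convexity.

**Lemma 4.** *For every $\mathbf x\in\mathcal C$ there are at most $\kappa$ affine paths $\boldsymbol\gamma_s$ in the cube and weights $\mathbf w_s\ge\mathbf 0$ with $\sum_s\mathbf w_s\le2\cdot\mathbf 1$, all independent of $F$, such that $\boldsymbol\psi(\mathbf x)=\sum_s\mathbf w_s\odot\int_0^1\nabla F(\boldsymbol\gamma_s(t))\,dt$ satisfies*
$$F(\mathbf o)\le\frac{4}{2-m}\,F\Big(\frac{\mathbf x+\mathbf c}{2}\Big)+\langle\boldsymbol\psi(\mathbf x),\mathbf o-\mathbf x\rangle\qquad\text{for all }\mathbf o\in\mathcal C. \tag{6}$$

*Proof.* Let $h_i=\min\{1,c_i/k\}$. Since $\mathbf c\ge k\,\mathbf x_{large}$, every feasible point is at most $\mathbf h$. Coordinates with $h_i=0$ vanish on $\mathcal C$, so we fix them at zero and omit them.

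Put $T(\mathbf z)=\mathbf h\odot(\mathbf 1-\mathbf z)$ and $G=F\circ T$. The map $T$ reverses order and $\nabla G=-\mathbf h\odot(\nabla F\circ T)$. Hence $G$ is non-negative and DR-submodular. Also $T^{-1}(\mathcal C)$ lies in the unit cube.

If $h_i<1$, then $c_i/h_i=k=1-p$. If $h_i=1$, then $k\le c_i\le k+pm=1-r$. Thus every coordinate of $T^{-1}(\mathbf c)$ lies in $[r,p]$. Since $T$ is affine, the points $T^{-1}(\mathbf x)$ and $T^{-1}((\mathbf x+\mathbf c)/2)$ satisfy (3).

Apply Lemma 3 to these points and to $T^{-1}(\mathbf o)$, and map its paths by $T$. In the linear term, the factor $-h_i$ in $\partial_iG$ cancels the factor $-1/h_i$ in the displacement. This gives (6). $\square$

---
**Algorithm 1** Midpoint Gradient Ascent

**Input:** $\mathcal C$, $\mathbf x_0$, $\mathbf x_{large}$, iteration count $N$, step size $\rho$

1. For $j=0,\dots,N-1$:
   - Compute the paths and weights of Lemma 4 for $\mathbf x_j$.
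   - Draw $t$ uniformly from $[0,1]$ and set $\mathbf d_j=\sum_s\mathbf w_s\odot\mathbf g(\boldsymbol\gamma_s(t))$.
   - Set $\mathbf x_{j+1}=\Pi_{\mathcal C}(\mathbf x_j+\rho\,\mathbf d_j)$.
2. Return $\mathbf y=(\mathbf x_J+\mathbf c)/2$, with $J$ uniform in $\{0,\dots,N-1\}$.

---

**Theorem 1.** *Let $\mathcal C$ be a compact convex set with a largest element, and suppose Assumption 1 holds. Put $\Gamma=L_0+\eta+\sigma$ and $\rho=\sqrt{D}/(2\Gamma\sqrt{\kappa N})$. Algorithm 1 makes at most $\kappa N$ gradient queries and returns $\mathbf y\in\mathcal C$ with*
$$\mathbb E[F(\mathbf y)]\ \ge\ \frac{2-m}{4}\,F(\mathbf x^*)-\sqrt{\kappa D}\,\Big(\eta+\frac{\Gamma}{\sqrt N}\Big).$$
*In particular, $N=\lceil\kappa D\Gamma^2/\epsilon^2\rceil$ iterations give additive error at most $\epsilon+\eta\sqrt{\kappa D}$.*

*Proof.* For any vectors $\mathbf e_s$, Cauchy–Schwarz in each coordinate gives $\|\sum_s\mathbf w_s\odot\mathbf e_s\|_2^2\le4\sum_s\|\mathbf e_s\|_2^2$. Let $\mathbb E_j$ denote expectation given the history before iteration $j$. Applying this bound to the responses and to their biases gives
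$$\mathbb E_j\|\mathbf d_j\|_2^2\le4\kappa\Gamma^2,\qquad \|\mathbb E_j[\mathbf d_j]-\boldsymbol\psi(\mathbf x_j)\|_2\le2\eta\sqrt\kappa .$$

We follow the regret argument of Zinkevich (2003). Projection is non-expansive, so
$$2\rho\langle\mathbf d_j,\mathbf x^*-\mathbf x_j\rangle\le\|\mathbf x_j-\mathbf x^*\|_2^2-\|\mathbf x_{j+1}-\mathbf x^*\|_2^2+\rho^2\|\mathbf d_j\|_2^2 .$$
Summing and taking expectations,
$$\frac1N\sum_j\mathbb E\langle\boldsymbol\psi(\mathbf x_j),\mathbf x^*-\mathbf x_j\rangle\le\frac{D}{2\rho N}+2\rho\kappa\Gamma^2+2\eta\sqrt{\kappa D}=2\sqrt{\kappa D}\Big(\eta+\frac\Gamma{\sqrt N}\Big).$$
Average (6) over $j$ with $\mathbf o=\mathbf x^*$, and multiply by $(2-m)/4\le1/2$. $\square$

### 3.3 Classical and Quantum Hardness

The lower bound allows any *local* oracle: the answer at $\mathbf x$ is determined by the restriction of $F$ to an arbitrarily small neighborhood of $\mathbf x$. This includes exact values and derivatives of all orders. A quantum query is a unitary $\sum_{\mathbf x}|\mathbf x\rangle\langle\mathbf x|\otimes U_{F,\mathbf x}$, where $\mathbf x$ ranges over any finite subset of the cube and $U_{F,\mathbf x}$ is local in the same sense. Inverse and controlled queries are allowed.

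**Theorem 2.** *For every $m\in[0,1]$ and $\epsilon\in(0,1)$, there is $c>0$ such that the following holds for infinitely many $d$. There is an explicit join-closed polytope $\mathcal C\subseteq[0,1]^d$ with a largest element and $\min_{\mathbf x\in\mathcal C}\|\mathbf x\|_\infty=m$. For every randomized or quantum algorithm that makes at most $e^{cd}$ local queries and returns $\mathbf y\in\mathcal C$, some non-negative $C^\infty$ DR-submodular $F$ satisfies*
$$\mathbb E[F(\mathbf y)]<\Big(\frac{2-m}{4}+\epsilon\Big)F(\mathbf x^*).$$

The proof uses the symmetry-gap method and smoothing idea of Vondrák (2013), with the directed-cut objective also used by Mualem & Feldman (2023). The new ingredient is a join-closed constraint built from a Kneser graph. The quantum step is the hybrid argument of Bennett et al. (1997). Jiang et al. (2026) apply a hybrid argument to submodular set functions.

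## 4 Algorithms with Other Oracles

We apply Section 3 first to estimated gradients and then to exact oracles. The proofs are in Appendix C.

### 4.1 Zero-Order Algorithms with Gradient Estimation

The bias and noise assumptions of Chen et al. (2026a) bound the first moment of the total gradient error. Such a bound suffices here too.

**Corollary 1.** *Suppose that each response satisfies $\mathbb E\|\mathbf g(\mathbf x)-\nabla F(\mathbf x)\|_2\le A$, conditionally on the history and the query. Then $\kappa N$ queries suffice to find $\mathbf y\in\mathcal C$ with*
$$\mathbb E[F(\mathbf y)]\ge\frac{2-m}4F(\mathbf x^*)-\sqrt{\kappa D}\Big(A+\frac{2L_0+A}{\sqrt N}\Big).$$

Now let $F$ also be $L_1$-smooth, and treat $m,L_0,L_1,D$ as constants.

**Classical estimation.** Suppose values are available with error at most $\beta$. One-sided differences with step $\varsigma\le1/2$, directed into the cube, give $A=\sqrt d\,(L_1\varsigma/2+2\beta/\varsigma)$ from $d+1$ values. Take $\varsigma=\Theta(\epsilon/\sqrt d)$ and $\beta=O(\epsilon^2/d)$. We obtain the ratio $(2-m)/4$ with additive error $O(\epsilon)$ in $O(\epsilon^{-2})$ iterations, each using $O(d)$ values.

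**Quantum estimation.** Suppose $F$ extends to an $L_0$-Lipschitz, $L_1$-smooth function on $\mathbb R^d$ with a sufficiently precise quantum value oracle. Theorem 2 of Chen et al. (2026a) gives an estimator with $\mathbb E\|\mathbf g-\nabla F\|_\infty\le\varsigma$ from $O(\log(L_0d/\varsigma))$ queries. With $\varsigma=\epsilon/\sqrt d$, Corollary 1 gives the same guarantee from $O(\epsilon^{-2}\log(d/\epsilon))$ quantum value queries.

### 4.2 Deterministic Algorithm with Exact Oracles

Inequality (6) also supplies cutting planes.

**Theorem 3.** *Let $\epsilon\in(0,1/2]$. With exact values and gradients, a deterministic algorithm finds $\mathbf y\in\mathcal C$ with*
$$F(\mathbf y)\ge(1-\epsilon)^2\,\frac{2-m}{4}\,F(\mathbf x^*)$$
*in $O(d\log(1/\epsilon))$ iterations of $O(d)$ queries each. No Lipschitz or smoothness constant enters the bound.*

Theorem 3 bounds queries only, since its algorithm computes centroids. Algorithm 1 needs only projections and elementary arithmetic.

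## 5 Conclusion

The approximation threshold for convex sets with a largest element is exactly $(2-m)/4$, and it is the same for join-closed sets. Stochastic biased gradients attain it up to an additive term linear in the bias, and quantum queries cannot exceed it. Two questions about rates remain. We do not know whether exact gradients attain this ratio in a dimension-free $O(\epsilon^{-1})$ iterations, the rate that Chen et al. (2026a) obtain for $(1-m)/e$. We also do not know whether $\kappa$, which grows as $m$ decreases to $0$, can be replaced by an absolute constant.

## References

- V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.
- V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.
- C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
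- A. Bian, B. Mirzasoleiman, J. M. Buhmann and A. Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. *AISTATS*, 2017.
- N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*, 2024.
- N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.*, 2015.
- S. Chen, X. Sun, W. Yang, J. Zhang and Z. Zhao. DR-submodular maximization with stochastic biased gradients: Classical and quantum gradient algorithms. 2026a.
- S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790, 2026b.
- D. Du. Lyapunov function approach for approximation algorithm design and analysis: With applications in submodular maximization. Preprint, 2022.
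- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- Y. Jiang, X. Sun, P. Yao, Z. Ye, J. Zhang and Z. Zhang. Quantum submodular maximization. arXiv:2610.04560, 2026.
- L. Mualem and M. Feldman. Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets. *AISTATS*, 2023.
- M. Pedramfar and V. Aggarwal. From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization. *NeurIPS*, 2024.
- J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proofs for Section 2

*Proof of Lemma 1.* The derivative of $t\mapsto F(\mathbf a+t(\mathbf b-\mathbf a))$ is non-increasing, which gives (1). Together with $F\ge0$, this shows that
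$$F((1-\theta)\mathbf o+\theta\mathbf o')\ge(1-\theta)F(\mathbf o) \tag{7}$$
for comparable points $\mathbf o,\mathbf o'$ of the cube and $\theta\in[0,1]$.

For (2), the case $\mathbf u=\mathbf 0$ is trivial. Otherwise apply (7) with $\theta=\|\mathbf u\|_\infty$ and $\mathbf o'=\mathbf o+\mathbf u\odot(\mathbf 1-\mathbf o)/\theta$.

For (3), let $\mathbf o_1=(1-\epsilon)\mathbf o+\epsilon(\mathbf o\vee\mathbf z)$ and $\mathbf o_2=\mathbf o_1-(\mathbf o-\mathbf z)^+$. Then $\mathbf 0\le\mathbf o_2\le\mathbf o_1$ and $(1-\epsilon)\mathbf o_1+\epsilon\mathbf o_2=(1-\epsilon)\mathbf o+\epsilon\mathbf z$. Apply (7) twice. $\square$

## B Proofs for Section 3

### B.1 Construction of the Schedules

*Proof of Lemma 2.* We use $k+p=1$, $p\le1/2\le k$, $k-p=mk$ and $1+k-p=2k$ throughout.

**Identities.** For $t\in[0,1]$, let
$$R(t)=\mu+t+\frac{\nu t}{t+\lambda}.$$
The definition of $\lambda$ gives $\mu=2k^2-(k-p)p^2/\lambda$. Hence
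$$R(p)=2k^2+p+(k-p)p=2k,\qquad R'(p)=1+\frac{\nu\lambda}{(p+\lambda)^2}=2k .$$
Expanding $1/(t+\lambda)$ about $t=p$ with exact remainder gives
$$R(t)=2k(t+k)-\frac{(k-p)(t-p)^2}{t+\lambda}\le2k(t+k). \tag{8}$$

We also have
$$\tfrac14+(k-p)p=k^2-\tfrac34(k-p)^2. \tag{9}$$
Therefore
$$S=R(p)+k+\lambda+\frac{\nu\lambda}{p+\lambda}=3k+2k\lambda+(k-p)p=3k+\frac{1/4+(k-p)p}{k}=4k(1-\delta).$$

By (9) and $p^2\le p$, we have $\lambda\le1/2\le\mu$. Since $8kp^2\le1$, we have $r\le1/(8k^2)\le\lambda$. Expansion gives $2k(t+r)(t+k)-2t=2k(t-p)^2$, so (8) implies
$$(t+r)R(t)-2t=(t-p)^2\Big(2k-(k-p)\frac{t+r}{t+\lambda}\Big)\ge0 .$$
Thus
$$\frac{t}{R(t)}\le\frac{t+r}{2}. \tag{10}$$

For fixed $(x,\ell)$, the conditions in Definition 1 are linear and the output is affine. The possible outputs therefore form an interval. It suffices to give one schedule with output at least $(x+p)/2$ and one with output at most $(x+r)/2$.

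Write $q=1-x$ and
$$(e_z,e_u,e_v)=\frac{(xq/\mu,\ \lambda,\ q)}{\lambda+q}.$$
This is a move of level $\lambda$ with $e_u+e_v=1$. It has $e_z\le e_u$, because $xq\le1/4=\lambda\mu$. From $xq+\lambda+\lambda^2=(x+\lambda)(q+\lambda)$ we get
$$\mu e_z+(S-\mu)e_u=x+\lambda+\nu e_u=S-R(q). \tag{11}$$

**Upper schedule.** Start at $z=u=\delta$. Make a zero first move, which is valid at every level, and then the move $(1-\delta)(e_z,e_u,e_v)$. At the end $z\le u=v$, so (2) holds. By (11) and (8), the output is
$$\delta+(1-\delta)\Big(1-\frac{R(q)}S\Big)=1-\frac{R(q)}{4k}\ge1-\frac{q+k}2=\frac{x+p}2 .$$
If $m=0$, then (8) is an equality and $r=p$, so this schedule proves the lemma with $\ell(x)=\lambda$. Assume from now on that $m>0$.

**Lower schedule for $x\ge1/2$.** Set $\ell(x)=\lambda$ and start at $z=u=0$. Make the single move $\tau(e_z,e_u,e_v)$, where
$$\tau=\frac{x+\lambda}{x+\lambda+\nu e_u}\in(0,1].$$
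Then $z\le u$ and $v-u=1-\tau\ge0$, and (2) holds with equality. By (11), the output is $(x+\lambda)/S$.

Since $\lambda\mu=1/4$, we have $(1/2+\lambda)R(1/2)=S/2$. So (10) at $t=1/2$ says that $(x+\lambda)/S\le(x+r)/2$ at $x=1/2$. The inequality persists for larger $x$, because $S\ge1+2\sqrt{\lambda\mu}=2$.

**Lower schedule for $x<1/2$.** Set $\ell=\ell(x)=\lambda\lfloor4Kxq\rfloor/K$. This takes at most $K$ values, and $0\le xq-\ell\mu\le1/(4K)$. Start at
$$z=0,\qquad u=\frac{xq-\ell\mu}{qR(x)} .$$
Since $qR(x)\ge(1-x)(1/2+x)\ge1/2$, we have $0\le u\le1/(2K)\le m^2/6\le\delta$. Make the move
$$(\Delta z,\Delta u,\Delta v)=\frac{(x,\ \ell\mu/q,\ \mu)}{R(x)},$$
which satisfies (1), followed by a zero move. At the end,
$$z=u=\frac{x}{R(x)},\qquad v-u=\frac{R(x)-\mu-x}{R(x)}=\frac{\nu u}{x+\lambda}\ge0 .$$
Thus (2) holds. The output is $x/R(x)$, which is at most $(x+r)/2$ by (10). $\square$

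### B.2 Construction of the Hard Instances

*Proof of Theorem 2.* Choose integers $1\le n_1\le n_2$ such that $s=n_1/n_2$ lies in $[1-m,\,1-m+\epsilon]$.

**The base polytope.** Let $V$ be the family of $n_1$-subsets of $\{1,\dots,n_1+n_2\}$, and let $n=|V|$. Write $u\sim v$ when $u$ and $v$ are disjoint. This Kneser graph is regular of positive degree. Define
$$\mathcal P=\Big\{(\mathbf a,\mathbf b)\in[0,1]^V\times[0,1]^V:\ \operatorname*{avg}_{u\sim v}\,(1-b_u)\le s(1-a_v)\ \text{ for all }v\in V\Big\}.$$
This polytope contains $(\mathbf 1,\mathbf 1)$ and $(\mathbf 0,(1-s)\mathbf 1)$. It is join-closed. Indeed, to check constraint $v$ at the join of two points, start from the point with the larger $a_v$ and note that increasing $\mathbf b$ only lowers the left side.

Let $\bar a,\bar b$ denote coordinate averages, and put
$$f(\mathbf a,\mathbf b)=\frac1n\sum_v a_v(1-b_v),\qquad \bar f(\mathbf a,\mathbf b)=\bar a(1-\bar b).$$
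Both functions are DR-submodular with values in $[0,1]$. Averaging the constraints gives $1-\bar b\le s(1-\bar a)$. Hence $\bar f\le s/4$ on $\mathcal P$.

Let $W=\{v\in V:1\in v\}$, so $|W|/n=s/(1+s)\le1/2$. A vertex of $W$ has no neighbor in $W$, and every other vertex has exactly a fraction $s$ of its neighbors in $W$. Therefore $\mathbf z^*=(\mathbf 1_W,\mathbf 1-\mathbf 1_W)$ lies in $\mathcal P$, and $f(\mathbf z^*)=s/(1+s)$.

**Smoothing.** Let $\varrho(\mathbf a,\mathbf b)=\|(\mathbf a-\bar a\mathbf 1,\mathbf b-\bar b\mathbf 1)\|_2$, which is the norm of an orthogonal projection. Then $\varrho(\mathbf z^*)^2=2|W|(1-|W|/n)\ge1$. The difference
$$Q=f-\bar f=-\tfrac1n\langle\mathbf a-\bar a\mathbf 1,\mathbf b-\bar b\mathbf 1\rangle$$
satisfies $|Q|\le\varrho^2/2$ and $\|\nabla Q\|_2\le\varrho$.

Put $\xi=\epsilon s/(16n^2)$. Take a $C^\infty$ function $\phi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define $\phi(t)=\phi_0(1+(\ln t)/M)$ and $\phi(0)=0$. For a large enough constant $M$, both $|t\phi'(t)|$ and $|t^2\phi''(t)|$ are at most $\xi$. Moreover, $\phi=0$ on $[0,\varrho_0]$, where $\varrho_0=e^{-M}$, and $\phi=1$ on $[1,\infty)$.

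Let $\Sigma$ be the sum of all $2n$ coordinates, and set
$$H=2\xi\,\Sigma\,(2n-\Sigma),\qquad \hat f=\bar f+\phi(\varrho)\,Q+H .$$
Then $0\le H\le2\xi n^2$, and $\hat f$ is $C^\infty$ with $0\le\hat f\le2$.

The gradient of $\phi(\varrho)$ has norm at most $\xi/\varrho$, and its Hessian has operator norm at most $\xi/\varrho^2$. Consequently,
$$\nabla^2\big(\bar f+\phi(\varrho)Q\big)=(1-\phi)\nabla^2\bar f+\phi\nabla^2f+E,\qquad \|E\|_{op}\le2\xi+\xi/2 .$$
Every entry of $\nabla^2H$ equals $-4\xi$. Hence $\hat f$ is DR-submodular.

**The hidden instance.** Let $\mathcal C=\mathcal P^B\times\{m\}$, so $d=2nB+1$. This polytope is join-closed and has a largest element. Its minimum $\ell_\infty$-norm is $m$, because $1-s\le m$.

Draw independent uniform permutations $\pi_1,\dots,\pi_B$ of $\{1,\dots,n_1+n_2\}$. They act on $V$, and thus on both halves of a block, preserving $\mathcal P$, $\bar a$ and $\bar b$. For a point $\mathbf x$ with blocks $\mathbf x^1,\dots,\mathbf x^B$, define
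$$\mathbf z_\pi(\mathbf x)=\frac1B\sum_j\pi_j\mathbf x^j,\qquad F_\pi(\mathbf x)=\hat f(\mathbf z_\pi(\mathbf x)),\qquad F_0(\mathbf x)=(\bar f+H)\Big(\frac1B\sum_j\mathbf x^j\Big).$$
The map $\mathbf z_\pi$ is linear with non-negative coefficients, so $F_\pi$ is non-negative and DR-submodular. Taking $\mathbf x^j=\pi_j^{-1}\mathbf z^*$, and using the convexity of $\mathcal P$, gives
$$\max_{\mathcal C}F_\pi\ge\frac{s}{1+s},\qquad \max_{\mathcal C}F_0\le\frac s4+2\xi n^2. \tag{12}$$

Call $\mathbf x$ *revealing* if $\varrho(\mathbf z_\pi(\mathbf x))\ge\varrho_0$. Since $\bar f+H$ depends only on $\bar a$ and $\bar b$, the functions $F_\pi$ and $F_0$ agree in a neighborhood of every point that is not revealing.

Fix $\mathbf x$. The action on $V$ is transitive. Hence each of the $2n$ centered coordinates of $\mathbf z_\pi(\mathbf x)$ is an average of $B$ independent mean-zero variables, each ranging over an interval of length one. Hoeffding's inequality and a union bound give
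$$\Pr_\pi[\mathbf x\text{ is revealing}]\le\vartheta:=4n\exp(-B\varrho_0^2/n). \tag{13}$$

**Indistinguishability.** Consider an algorithm with $N$ queries. Its run on $F_0$ is independent of $\pi$.

In the classical case, give the runs on $F_0$ and $F_\pi$ the same random bits. By (13), they differ with probability at most $N\vartheta$.

In the quantum case, defer all measurements. Let $|\Psi_t\rangle$ be the state before query $t$ in the run on $F_0$, and let $\Lambda_\pi$ project onto the revealing query points. Replacing the oracle one query at a time shows that the two final states are at distance at most $2\sum_t\|\Lambda_\pi|\Psi_t\rangle\|$. By (13) and Jensen's inequality, this has expectation at most $2N\sqrt\vartheta$.

In both cases, once $\vartheta\le1$, the two output distributions have expected total variation distance at most $2N\sqrt\vartheta$. Assign value zero to infeasible outputs. Applying (13) to the output of the run on $F_0$, and using (12) and $F_\pi\le2$, we find that the output $\mathbf y$ on $F_\pi$ satisfies
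$$\mathbb E_\pi\mathbb E[F_\pi(\mathbf y)]\le\frac s4+2\xi n^2+2\vartheta+4N\sqrt\vartheta .$$

Take $c=\varrho_0^2/(12n^2)$. Since $d\le3nB$, the bound $N\le e^{cd}$ gives $N\le\exp(B\varrho_0^2/(4n))$. The last two terms therefore tend to zero as $B\to\infty$, uniformly over algorithms. By (12), for some $\pi$ the expected ratio is at most
$$\frac{1+s}{4}+\frac{4\xi n^2}{s}+o(1)\le\frac{2-m}{4}+\frac\epsilon2+o(1).$$
This proves the theorem for all sufficiently large $B$. $\square$

## C Proofs for Section 4

*Proof of Corollary 1.* Project each response onto the Euclidean ball of radius $L_0$ about the origin. This ball contains $\nabla F(\mathbf x)$, so the error does not increase. The projected oracle satisfies Assumption 1 with $\eta=A$ and $\sigma=L_0$. Apply Theorem 1. $\square$

*Proof of Theorem 3.* We first compute a vector $\boldsymbol\psi(\mathbf x)$ satisfying (6) exactly. In the proof of Lemma 3, execute the moves of each stage one coordinate at a time. The potential argument is unchanged. There are now at most $4d$ paths, besides the constant path $\mathbf u$. Each varies only in one coordinate, and its weight is supported on that coordinate. The required integral is therefore a difference quotient of two values, or a partial derivative if the path is constant. Thus $O(d)$ queries determine $\boldsymbol\psi(\mathbf x)$.

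We now use the classical center-of-gravity method, measuring volume in the affine hull of $\mathcal C$. Start with $\mathcal C_0=\mathcal C$. Let $\mathbf z_j$ be the centroid of $\mathcal C_j$, record $\mathbf y_j=(\mathbf z_j+\mathbf c)/2$, and set
$$\mathcal C_{j+1}=\{\mathbf o\in\mathcal C_j:\langle\boldsymbol\psi(\mathbf z_j),\mathbf o-\mathbf z_j\rangle\ge0\}.$$
If this affine function vanishes on all of $\mathcal C$, then (6) shows that $\mathbf y_j$ already has the required value, and we stop. Otherwise we use Grünbaum's theorem (1960): a hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume on either side.

After $N=\lceil3d\ln(1/\epsilon)\rceil$ iterations,
$$\operatorname{vol}(\mathcal C_N)<\epsilon^d\operatorname{vol}(\mathcal C)\le\operatorname{vol}\big((1-\epsilon)\mathbf x^*+\epsilon\,\mathcal C\big).$$
Hence some $\mathbf o\in(1-\epsilon)\mathbf x^*+\epsilon\,\mathcal C$ was removed at some iteration $j$, which means that $\langle\boldsymbol\psi(\mathbf z_j),\mathbf o-\mathbf z_j\rangle<0$. By (6) and Lemma 1(3),
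$$F(\mathbf y_j)\ge\frac{2-m}{4}F(\mathbf o)\ge(1-\epsilon)^2\,\frac{2-m}{4}F(\mathbf x^*).$$
The algorithm returns the best recorded point. $\square$
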